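# On the almost monotonic increase of observational entropy under generic unitary evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an H-theorem for observational entropy that compares arbitrary times along one unitary orbit. Fix a finite POVM and a unitary $U_0$ in dimension $d$. Draw $U$ once, uniformly among the unitaries that act as $U_0$ on macroscopic states, and iterate it $T$ times. With high probability, the entropy of a prescribed state never drops by more than $\Delta=O(\log T+\log\log d)$. Moreover, simultaneously for *all* pure states, any $k$ successive drops add up to at most the initial entropy above a fixed floor, plus $k\Delta$. For a projective measurement the floor is the entropy of the smallest cell, so every wave function in that cell obeys the second law up to $\Delta$. The analogous statement for classical permutation dynamics is false. These results need no coarseness of the measurement, no weak coupling and no kinetic limit. We give two further versions for projective measurements, with errors that also grow with the logarithm of the number of outcomes. The first concerns periodic evolutions randomized only within subsystems. Its error grows with the number of subsystems, and its leading term is the initial gap between observational and von Neumann entropy. The second concerns time-independent Hamiltonians that have Lorentzian level densities and random eigenbases inside the cells and change the entropy slowly.

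## I. Introduction

Boltzmann's H-theorem says that entropy keeps growing on the way to equilibrium. Von Neumann's quantum H-theorem [1] says something different: for generic dynamics, the macroscopic entropy of every wave function is near its maximum at most times. It covers all initial states, but it does not compare one time with another [2].

The same gap is present for observational entropy (OE), the modern form of von Neumann's quantity [3–5]. A system prepared in a macroscopic state never has less OE than it had initially [4], and there are related results for typical pure states [6] and for long-time averages [7, 8]. Nagasawa, Kato, Wakakuwa and Buscemi [9] characterized the macroscopic states of any POVM. They also showed that one Haar-random unitary, or one drawn from an approximate 2-design, brings the OE of a prescribed state near its maximum if the POVM is coarse enough. None of these statements prevents the entropy from rising and then falling again during a slow relaxation.

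That this should not happen was proposed in Ref. [10], and physical arguments for it are given in Ref. [11]. The closest rigorous results that we know are those of Erdős, Henheik and Vogel [12] and of Igelspacher and Tumulka [13]. They concern a prescribed or typical initial state in models where the relaxation can be computed: a random subspace, a Wigner matrix, or a block matrix with three cells. Finite-time results for all initial states are known for a randomly oriented nonequilibrium subspace [14], where relaxation is almost instantaneous.

Here we leave the macroscopic kinetics arbitrary and do not compute it. We take any evolution, however slow, and randomize once the part of it that macroscopic preparations cannot detect. We show that OE is then almost monotonic for any prescribed state and any POVM.

Monotonicity cannot hold for all states, because an orbit can be aimed at a state of low entropy. Our main result bounds what such aiming can achieve. Up to a logarithmic error per drop, *the total entropy that a wave function loses is at most the excess entropy that it had at the start*. Thus a sufficiently low initial entropy implies the second law without any assumption that the initial wave function is typical.

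Section II fixes the setting. Sections III and IV treat prescribed and arbitrary initial states. Section V treats local randomization and time-independent Hamiltonians, for projective measurements. The proofs are in the appendices.

## II. Background

The Hilbert space $\mathcal H$ has finite dimension $d\ge2$, and logarithms are natural. We write $S(\rho)$ for the von Neumann entropy, $D(\rho\|\sigma)$ for the relative entropy, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The letters $C,c$ denote positive absolute constants whose values may change.

### A. Observational entropy

Let $\boldsymbol P=\{P_x\}$ be a finite POVM with volumes $V_x=\operatorname{Tr}P_x>0$. The OE of $\rho$ is
$$
S_{\boldsymbol P}(\rho)=\sum_xp_x\log\frac{V_x}{p_x},\qquad p_x=\operatorname{Tr}[P_x\rho].
$$
It lies between the floor
$$
S_*=\max\{0,\ \log\min_xV_x\}
$$
and $\log d$. For a projection-valued measure (PVM), the floor is attained by the states in a cell of least dimension.

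Throughout, $\boldsymbol\Pi=\{\Pi_y\}$ is a PVM with $N$ cells of dimensions $d_y\ge1$. We write $\boldsymbol\Pi\preceq\boldsymbol P$ if it is a classical post-processing of $\boldsymbol P$. In that case $S_{\boldsymbol P}\le S_{\boldsymbol\Pi}$ by data processing. The Boltzmann entropy operator $\hat S=\sum_y(\log d_y)\Pi_y$ satisfies
$$
0\le S_{\boldsymbol\Pi}(\rho)-\operatorname{Tr}[\rho\hat S]\le\log N.\tag{1}
$$

### B. Evolutions with a given macroscopic action

Let $G=\prod_y\mathrm U(d_y)$ be the group of unitaries commuting with every $\Pi_y$. Given any unitary $U_0$, put
$$
U=U_0W,\qquad W\text{ Haar distributed on }G,\qquad\rho_t=U^t\rho\,U^{-t}.\tag{2}
$$
The same $W$ is used at every step. Each realization is therefore deterministic, reversible and recurrent.

This ensemble is suggested by Theorem 1 of Ref. [9]. A state is called macroscopic if $S_{\boldsymbol P}(\rho)=S(\rho)$. These are exactly the states $\sum_yc_y\Pi_y$, where $\boldsymbol\Pi$ is the finest PVM with $\boldsymbol\Pi\preceq\boldsymbol P$. This PVM is obtained by joining $x$ to $x'$ whenever $P_xP_{x'}\neq0$ and summing over connected components. For this choice, (2) is the uniform distribution on all unitaries that act as $U_0$ on every macroscopic state. If $\boldsymbol\Pi=\{\mathbb 1\}$, it is the Haar distribution on $\mathrm U(d)$.

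Fix a time horizon $T\ge1$ and a failure probability $0<\delta<1$, and set
$$
\Lambda=2T\log(2d/\delta),\qquad\Delta=C\log\Lambda .
$$
Times, including $T$, are integers except in Theorem 4.

## III. Observational entropy increase in prescribed states

**Theorem 1 (Prescribed state).** *Fix a POVM $\boldsymbol P$, a PVM $\boldsymbol\Pi$, a unitary $U_0$ and a state $\rho$, pure or mixed. With probability at least $1-\delta$ over (2),*
$$
S_{\boldsymbol P}(\rho_t)\ge S_{\boldsymbol\Pi}(\rho_s)-\Delta\qquad\text{for all }0\le s<t\le T.
$$
*In particular, if $\boldsymbol\Pi\preceq\boldsymbol P$, then $S_{\boldsymbol P}(\rho_t)\ge S_{\boldsymbol P}(\rho_s)-\Delta$.*

The proof is in Appendix C. For $n$ qubits and $\delta=e^{-n}$, the error is $O(\log n)$ over polynomial times and $o(n)$ over all subexponential times. Some dependence on $T$ is forced by recurrence.

The error depends on neither the number nor the size of the cells. For a rank-one PVM, $W$ is a set of static random phases. The theorem then says that the Shannon entropy of the wave function is almost monotonic, whatever $U_0$ is. It does not assert that the maximum is reached, which would fail for $U_0=\mathbb 1$.

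The main tool is an inequality that takes the place of the repeated randomness assumption of kinetic theory. Replacing one of the $T$ occurrences of $W$ by an independent copy reduces any mean probability by a factor of at most $T^2$ (Lemma 1). This holds for cells of any size, where the true and the re-randomized dynamics need not be close.

## IV. Observational entropy increase in arbitrary states

We now allow the initial state to depend on $U$. Call a sequence
$$
0=t_0\le s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k\le T,\qquad k\ge1,
$$
a *schedule*. It lists $k$ successive intervals $[s_j,t_j]$ on which the entropy might drop.

**Theorem 2 (All wave functions).** *Fix $\boldsymbol P$, $\boldsymbol\Pi$ and $U_0$. With probability at least $1-\delta$ over (2), every pure state $\rho$ and every schedule satisfy*
$$
\sum_{j=1}^k\big[S_{\boldsymbol\Pi}(\rho_{s_j})-S_{\boldsymbol P}(\rho_{t_j})\big]\le S_{\boldsymbol P}(\rho)-S_*+k\Delta .\tag{3}
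$$
*If $\boldsymbol\Pi\preceq\boldsymbol P$, the same holds with $S_{\boldsymbol P}$ in place of $S_{\boldsymbol\Pi}$.*

The proof is also in Appendix C. Take $\boldsymbol P=\boldsymbol\Pi$ and a wave function in a smallest cell. Then $S_{\boldsymbol P}(\rho)=S_*$, so
$$
S_{\boldsymbol P}(\rho_t)\ge S_{\boldsymbol P}(\rho_s)-\Delta\qquad(0\le s<t\le T).\tag{4}
$$
The cell may have dimension exponential in the system size, and it contains no exceptional wave function.

For $\boldsymbol P=\boldsymbol\Pi$, the leading term in (3) is attained for every $U$. Indeed, start from $U^{-t}\phi$ with $\phi$ in a smallest cell. The entropy then drops by exactly $S_{\boldsymbol P}(\rho)-S_*$ on $[0,t]$.

For $\boldsymbol\Pi=\{\mathbb 1\}$ and the schedule $s_j=j-1$, $t_j=j$, the theorem gives
$$
\sum_{t=0}^TS_{\boldsymbol P}(\rho_t)\ge T(\log d-\Delta)
$$
for all pure states, and hence for all states by concavity. This is a finite-time statement of von Neumann's type without a coarseness condition. For independently sampled bases, rather than powers of one unitary, such an uncertainty relation is known with a constant in place of $\Delta$ [15].

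### A. Comparison with classical dynamics

Take two cells of dimensions $m=d^{3/4}$ and $d-m$, with $d$ a large fourth power. Let $U_0$ exchange the basis vectors of the first cell with a set $B$ of $m$ basis vectors of the second, and fix the others. Under $U_0$ itself the entropy oscillates forever. Under (2), with high probability, all wave functions in the first cell satisfy (4).

Now let $W$ instead be a uniformly random permutation of the basis within each cell. The probability that $W(B)\cap B=\emptyset$ is at most $(1-m/d)^m\le e^{-\sqrt d}$. Otherwise, some basis state of the first cell has successive entropies
$$
\log m,\qquad\log(d-m),\qquad\log m .
$$
This is a drop of about $\frac14\log d$. So Theorem 2 fails for generic classical dynamics with the same macroscopic action.

## V. Physical random evolutions

### A. Local randomization

Let $\mathcal H$ be a tensor product of $M$ subsystems, each with its own PVM, and let $\boldsymbol\Pi$ be the product PVM. In (2), take $W=W^{(1)}\otimes\dots\otimes W^{(M)}$. The factors are independent, and each is Haar distributed among the unitaries commuting with its own PVM. The unitary $U_0$ is still arbitrary.

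**Theorem 3 (Local case).** *Fix a state $\sigma$. With probability at least $1-\delta$, every state $\rho$, pure or mixed, and every schedule satisfy*
$$
\sum_{j=1}^k\big[S_{\boldsymbol\Pi}(\rho_{s_j})-S_{\boldsymbol\Pi}(\rho_{t_j})\big]\le D(\rho\|\sigma)+k\log\big(2N^2T^{2M+2}\big)+\log\frac1\delta .
$$

The proof is in Appendix D. It uses only moments of degree at most $T$ in each factor and in its complex conjugate, so exact $T$-designs for the corresponding groups suffice.

Taking $\rho=\sigma$ gives almost monotonicity for a prescribed state. Taking $\sigma=e^{-\hat S}/N$ gives
$$
D(\rho\|\sigma)\le S_{\boldsymbol\Pi}(\rho)-S(\rho)+\log N .
$$
The known inequality $S_{\boldsymbol\Pi}(\rho_t)\ge S(\rho)$ [4, 5] says that the gap $S_{\boldsymbol\Pi}(\rho)-S(\rho)$ bounds a single drop starting at time zero. By Theorem 3, the same initial gap generically bounds all later drops together, up to the stated errors.

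For example, divide $n$ qubits into blocks of size $m$ and measure the magnetization of each block. If $U_0$ is a local circuit of constant depth, then $U$ has a range independent of $n$. For fixed $T$ and $\delta$, the error per drop and per qubit tends to $\frac2m\log[(m+1)T]$ as $n\to\infty$.

### B. Time-independent Hamiltonians

We finally apply von Neumann's notion of genericity, a fixed spectrum with a random eigenbasis, inside each cell. Let
$$
H=H_0+WH_{\rm in}W^\dagger,\qquad\rho_t=e^{-iHt}\rho\,e^{iHt},
$$
with $W$ Haar distributed on $G$. The fixed Hermitian operators $H_0$ and $H_{\rm in}$ satisfy two assumptions.

1. $H_{\rm in}$ commutes with $\boldsymbol\Pi$. The distribution function of its eigenvalues in cell $y$ is uniformly within $d_y^{-1/2}$ of that of the Lorentzian density $1/[\pi(1+E^2)]$.
2. For some $\ell\ge1$, we have $\|e^{\hat S/\ell}H_0e^{-\hat S/\ell}-H_0\|\le1$.

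The first assumption sets the mixing time inside a cell to one. The second says that $H_0$ changes the entropy by at most about $\ell$ in that time. For instance, if $H_0$ only couples cells with $|\log(d_y/d_{y'})|\le\kappa$, Bernstein's inequality allows $\ell=\max\{1,\kappa(1+\|H_0\|)\}$.

**Theorem 4 (Hamiltonian case).** *Under these assumptions, put $\Delta_H=C\ell\log[N(1+\|H_0\|)\Lambda]$. Each of the following holds with probability at least $1-\delta$.*

*(i) Every state $\rho$, pure or mixed, and every schedule of real times satisfy*
$$
\sum_{j=1}^k\big[S_{\boldsymbol\Pi}(\rho_{s_j})-S_{\boldsymbol\Pi}(\rho_{t_j})\big]\le S_{\boldsymbol\Pi}(\rho)-\log\min_yd_y+k\Delta_H .
$$

*(ii) A state $\rho$ fixed in advance satisfies $S_{\boldsymbol\Pi}(\rho_t)\ge S_{\boldsymbol\Pi}(\rho_s)-\Delta_H$ for all real $0\le s<t\le T$.*

The proof is in Appendix E.

## VI. Conclusions

Almost monotonic growth of OE is generic among the unitaries with any given macroscopic action, whatever the measurement. The violations available to fine-tuned wave functions are limited by their initial excess entropy, a restriction that fails for classical permutation dynamics.

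All our results concern random ensembles, and none identifies a particular few-body Hamiltonian with these properties. We do not know whether Theorem 2 holds for mixed states with an error independent of $N$, or whether the dependence on $T$ can be improved.

## Appendix A: Decoupling a reused unitary

A *polynomial in $W$* means a polynomial in its entries, with no complex conjugates. The next lemma is a unitary counterpart of the decoupling inequalities for Gaussian chaos [16]. Related Young diagram estimates occur in lower bounds for inverting an unknown unitary [17].

**Lemma 1.** *Let $W,W'$ be independent and Haar distributed on $G$, and let $1\le q\le n$ be integers. Let $F(W,W')$ be a vector whose coordinates are finite sums of products of a polynomial in $W$ of degree at most $n-q$ and a matrix coefficient of $W'$ on $\operatorname{Sym}^q\mathcal H$. Then*
$$
\mathbb E\|F(W,W)\|^2\le\binom nq\Big(\frac nq\Big)^q\,\mathbb E\|F(W,W')\|^2 .
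$$
*For $q=1$, that is, for $F$ linear in $W'$, the constant is $n^2$.*

*Proof.* We may take $F$ scalar. We use the following standard facts [18]. The polynomial irreducible representations $\pi_\lambda$ of $G$ are labelled by tuples of Young diagrams $\lambda^y$ with at most $d_y$ rows. Their dimensions are
$$
\dim\lambda=\prod_y\frac{f(\lambda^y)}{|\lambda^y|!}\prod_{(i,j)\in\lambda^y}(d_y+j-i),
$$
where $f$ counts standard tableaux, $i$ is the row and $j$ the column. The space $\operatorname{Sym}^q\mathcal H$ is the sum of the $\pi_\nu$ in which each $\nu^y$ is a single row of length $q_y$, with $\sum_yq_y=q$. By Pieri's rule, $\pi_\mu\otimes\pi_\nu$ is multiplicity free. It contains $\pi_\lambda$ exactly when each $\lambda^y$ is obtained from $\mu^y$ by adding $q_y$ boxes in distinct columns.

Write $F=\sum_{\mu,\nu}\operatorname{Tr}[A_{\mu\nu}\,\pi_\mu(W)\otimes\pi_\nu(W')]$ with $|\mu|\le n-q$. Schur orthogonality gives
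$$
\mathbb E|F(W,W')|^2=\sum_{\mu,\nu}\frac{\|A_{\mu\nu}\|_2^2}{\dim\mu\,\dim\nu}.
$$
Let $A^\lambda_{\mu\nu}$ be the diagonal block of $A_{\mu\nu}$ on $\pi_\lambda$. By Schur orthogonality and Cauchy–Schwarz,
$$
\mathbb E|F(W,W)|^2=\sum_\lambda\frac{\|\sum_{\mu,\nu}A^\lambda_{\mu\nu}\|_2^2}{\dim\lambda}
\le\sum_\lambda\Big(\sum_{\mu,\nu}\frac{\dim\mu\,\dim\nu}{\dim\lambda}\Big)\sum_{\mu,\nu}\frac{\|A^\lambda_{\mu\nu}\|_2^2}{\dim\mu\,\dim\nu}.
$$
The inner sums run over the pairs whose product contains $\lambda$. Since $\sum_\lambda\|A^\lambda_{\mu\nu}\|_2^2\le\|A_{\mu\nu}\|_2^2$, it suffices to bound the sum in parentheses.

In cell $y$, list the added boxes as $(i_r,j_r)$ with $j_1<j_2<\cdots$. This cell contributes to $\dim\mu\dim\nu/\dim\lambda$ the factor
$$
\binom{|\lambda^y|}{q_y}\frac{f(\mu^y)}{f(\lambda^y)}\prod_{r=1}^{q_y}\frac{d_y+r-1}{d_y+j_r-i_r}.
$$
Put $a=d_y+r-1$. Since $j_r\ge r$ and $a\ge i_r$, the $r$th fraction is at most $a/(a-i_r+1)\le i_r$. The added boxes occupy distinct columns, so their row indices, over all cells, sum to at most $|\lambda|\le n$. Their product is therefore at most $(n/q)^q$.

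For fixed $q_y$ we have $\sum_{\mu^y}f(\mu^y)\le f(\lambda^y)$, because every standard tableau of shape $\mu^y$ extends to one of shape $\lambda^y$ and is recovered by restriction. Finally,
$$
\sum_{(q_y)}\prod_y\binom{|\lambda^y|}{q_y}=\binom{|\lambda|}q\le\binom nq.\qquad\square
$$

Let $\mathcal K$ be a finite-dimensional reference system, on which all operators act trivially. Call $\zeta\in\mathcal H\otimes\mathcal K$ *$\eta$-flat* if $\|\Pi_y\zeta\|^2\le\eta d_y$ for all $y$. For a set $R$ of cells, write $\Pi_R=\sum_{y\in R}\Pi_y$.

**Lemma 2.** *Freeze the blocks of $W$ in $R$, and let the others be independent Haar unitaries. Fix an $\eta$-flat $\zeta$ with $\Pi_R\zeta=0$. Let $B(W)$ be a contraction on $\mathcal H$ that is a polynomial in $W$ of degree less than $T$, and put $\chi=B(W)W\zeta$. For a fixed vector $\|f\|\le1$, a fixed operator $Q\ge0$ on $\mathcal H$ and an integer $q\ge1$,*
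$$
\mathbb E|\langle f,\chi\rangle|^{2q}\le(q^2T^2\eta)^q,\qquad\mathbb E\langle\chi,Q\chi\rangle^q\le(q^2T^2\eta\operatorname{Tr}Q)^q.\tag{A1}
$$
*If $\mathcal K=\mathbb C$, then also*
$$
\mathbb E|\langle f,\chi\rangle|^{2q}\le(e\,q\,T^2\eta)^q.\tag{A2}
$$

*Proof.* We use Lemma 1 for the group of unfrozen blocks. Put $\phi=B(W)^\dagger f$ and
$$
w_y=\|\Pi_y\phi\|^2\,\|\Pi_y\zeta\|^2/d_y,\qquad\text{so that}\quad\sum_yw_y\le\eta .
$$

For (A1), take the $q$th tensor power of $\langle f,\chi\rangle$ or of $Q^{1/2}\chi$. Replace the $q$ factors $W$ adjacent to $\zeta$, one at a time, by independent copies. By the linear case of Lemma 1, each replacement costs at most $(qT)^2$. Given $W$, the expectation over the copies factorizes. Its factors satisfy $\mathbb E_{W'}|\langle\phi,W'\zeta\rangle|^2\le\sum_yw_y\le\eta$ in the first case, and
$$
\mathbb E_{W'}\|Q^{1/2}BW'\zeta\|^2=\sum_y\frac{\|\Pi_y\zeta\|^2}{d_y}\operatorname{Tr}[QB\Pi_yB^\dagger]\le\eta\operatorname{Tr}Q
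$$
in the second.

For (A2), apply Lemma 1 once, with $n=qT$, to $F=\langle f,B(W)W'\zeta\rangle^q$. The constant is at most $(eT^2)^q$. A coordinate of a uniform unit vector in $\mathbb C^m$ has $2r$th absolute moment $\binom{m+r-1}r^{-1}\le r!/m^r$. Independence and phase invariance of the blocks then give
$$
\mathbb E_{W'}|\langle\phi,W'\zeta\rangle|^{2q}\le\sum_{\sum q_y=q}\Big(\frac{q!}{\prod_yq_y!}\Big)^2\prod_yq_y!\,w_y^{q_y}=q!\Big(\sum_yw_y\Big)^q\le(q\eta)^q.\qquad\square
$$

## Appendix B: From volume constraints to observational entropy

For a set $A$ of outcomes, write $P_A=\sum_{x\in A}P_x$. The largest probability that fits in volume $v$ is
$$
m_{\boldsymbol P}(\rho,v)=\max\{\operatorname{Tr}[\rho P_A]:\operatorname{Tr}P_A\le v\}.
$$
It equals one for $v\ge d$.

**Lemma 3.** *Let $K\ge1$ and $\theta\ge0$, and put $\Delta'=\log K+1+\log(1+\log d)+\theta\log d$.*

*(a) If $m_{\boldsymbol P}(\rho_t,v)\le m_{\boldsymbol\Pi}(\rho_s,Kv)+\theta$ for all $1\le v\le d$, then $S_{\boldsymbol P}(\rho_t)\ge S_{\boldsymbol\Pi}(\rho_s)-\Delta'$.*

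*(b) If a schedule satisfies*
$$
\sum_{j=0}^km_{\boldsymbol P}(\rho_{t_j},v)\le1+\sum_{j=1}^km_{\boldsymbol\Pi}(\rho_{s_j},Kv)+\theta\tag{B1}
$$
*for all $1\le v\le d$, then (3) holds with $\Delta'$ in place of $\Delta$.*

*Proof.* For any state and POVM, let $J=\log(V_x/p_x)$ with $x$ drawn from $p$. Then $J\ge S_*$ and $\mathbb EJ=S_{\boldsymbol P}$. The set $\{J\le r\}$ has volume at most $e^r$, so $1-m_{\boldsymbol P}(e^r)\le\mathbb P(J>r)$. Hence, for $0\le r_0\le S_*$,
$$
\int_{r_0}^\infty[1-m_{\boldsymbol P}(e^r)]\,dr\le S_{\boldsymbol P}-r_0.\tag{B2}
$$

Conversely, within a set of volume at most $e^r$, the outcomes with $J>r+a$ have total probability at most $e^{-a}\min\{1,de^{-r}\}$. Thus
$$
\mathbb P(J>r+a)\le1-m_{\boldsymbol P}(e^r)+e^{-a}\min\{1,de^{-r}\}.
$$
Integrate over $r\ge0$ with $a=\log(1+\log d)$. Applied to $\boldsymbol\Pi$, this gives $S_{\boldsymbol\Pi}\le a+1+\int_0^\infty[1-m_{\boldsymbol\Pi}(e^r)]dr$. Therefore
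$$
\int_{r_0}^{\log d}[1-m_{\boldsymbol\Pi}(Ke^r)]\,dr\ge S_{\boldsymbol\Pi}-r_0-\log K-a-1.\tag{B3}
$$

For (a), use (B2) and (B3) with $r_0=0$. For (b), rewrite (B1) as
$$
\sum_{j=1}^k[1-m_{\boldsymbol\Pi}(\rho_{s_j},Kv)]\le\sum_{j=0}^k[1-m_{\boldsymbol P}(\rho_{t_j},v)]+\theta ,
$$
and integrate over $r=\log v$ from $r_0=S_*$ to $\log d$. $\square$

It is enough to check the hypotheses for integer $v$, at the cost of doubling $K$.

Inequality (B1) will come from the next lemma. Its idea is that the parts of a wave which escape during different time intervals are orthogonal, as for the outgoing subspaces of scattering theory [19].

**Lemma 4.** *Let $a_0,\dots,a_k$ and $b_1,\dots,b_k$ be vectors such that $|\langle f,a_{j-1}-b_j\rangle|\le\gamma$ whenever $1\le j\le l\le k$ and $f\in\{a_l,b_l\}$. For a unit vector $\psi$, put $\Phi(a)=2\operatorname{Re}\langle\psi,a\rangle-\|a\|^2$. Then*
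$$
\sum_{j=0}^k\Phi(a_j)\le1+\sum_{j=1}^k\Phi(b_j)+2(k+1)^2\gamma .
$$

*Proof.* Put $c_j=a_j-b_{j+1}$ for $j<k$, and $c_k=a_k$. The hypothesis gives $|\langle c_l,c_j\rangle|\le2\gamma$ for $l\ne j$. It also gives $\|c_j\|^2\le\|a_j\|^2-\|b_{j+1}\|^2+2\gamma$ for $j<k$. Insert these bounds in $2\operatorname{Re}\langle\psi,\sum_jc_j\rangle\le1+\|\sum_jc_j\|^2$. $\square$

## Appendix C: Arbitrary measurements (Proofs of Theorems 1 and 2)

The cells in which a state concentrates depend on $W$. We therefore reveal the blocks of $W$ adaptively, until everything that leaves the revealed cells is nearly flat. Revealing influential variables follows Aaronson and Ambainis [20], and the comparison with a truncated evolution is the hybrid argument of Ref. [21].

### 1. Revealing the blocks

Fix an integer $1\le v\le d$ and vectors $u_0,\dots,u_T\in\mathcal H\otimes\mathcal K$ of norm at most one. With $b$ a large absolute constant, put
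$$
\varepsilon=\Lambda^{-5},\qquad\varepsilon'=4T^2\varepsilon,\qquad\eta=\frac1{v\Lambda^b},\qquad K=2\Lambda^{b+13}.
$$
We will use $\Lambda>e$, $2T\le\Lambda$ and $d/\delta\le e^{\Lambda/2}$.

For a set $R$ of cells, define the absorbing evolution and its *exit vectors* by
$$
Z=U\Pi_R,\qquad\xi_{j,r}=(\mathbb 1-\Pi_R)Z^ru_j\quad(0\le j,r\le T).
$$
They depend only on the blocks of $W$ in $R$. Since $\|Z^{r+1}u_j\|^2=\|Z^ru_j\|^2-\|\xi_{j,r}\|^2$, we have $\sum_r\|\xi_{j,r}\|^2\le1$. Induction on $t$ gives
$$
(U^t-Z^t)Z^su_j=\sum_{r=s}^{s+t-1}U^{s+t-r}\xi_{j,r}\qquad(s+t\le T).\tag{C1}
$$

Let $X$ be the set of cells $y$ with $\|\Pi_y\xi_{j,r}\|^2>\eta d_y$ for some $j,r$. It is disjoint from $R$, and $\operatorname{Tr}\Pi_X\le(T+1)/\eta$. The vectors $\zeta_{j,r}=(\mathbb 1-\Pi_X)\xi_{j,r}$ are $\eta$-flat and vanish on $R$. Put $\tilde U=U(\mathbb 1-\Pi_X)$. We use two families of vectors.

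- The *test vectors* are the $u_j$, the $\Pi_RZ^ru_j$, and the normalizations of the nonzero $\Pi_X\xi_{j,r}$.
- The *propagated vectors* are the $U^t\zeta_{j,r}$ and $\tilde U^t\zeta_{j,r}$ with $1\le t\le T$.

Start with $R=\emptyset$. At each stage compute $X$, reveal its blocks, and replace $R$ by $R\cup X$. Run $I=\lceil(T+1)^2/\varepsilon^2\rceil$ stages. Throughout, $\operatorname{Tr}\Pi_R\le I(T+1)/\eta\le Kv$.

Call the run *good* if, at every stage, $|\langle f,\chi\rangle|\le\varepsilon$ for each test vector $f$ and each propagated vector $\chi$ of that stage. This is a list of at most $C\Lambda^{17}$ inequalities.

Condition on what has been revealed at the start of a stage. Then $R$, $X$, the test vectors and the $\zeta_{j,r}$ are fixed, while the blocks outside $R$ are independent Haar unitaries. So Lemma 2 applies to each inequality, with $B=U^{t-1}U_0$ or $B=\tilde U^{t-1}U_0$.

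**Lemma 5.** *A good run has a stage at which $\|\xi_{j,r}-\zeta_{j,r}\|\le3T\varepsilon$ for all $j,r$. At that stage, every test vector $f$ satisfies*
$$
|\langle f,(U^t-Z^t)Z^su_j\rangle|\le\varepsilon'\qquad(s,t\ge0,\ s+t\le T).\tag{C2}
$$

*Proof.* The sets $X$ of different stages are disjoint. Hence $\sum_{j,r}\|\Pi_XU^ru_j\|^2$, summed over all stages, is at most $(T+1)^2$. At some stage, therefore, $\|\Pi_XU^ru_j\|\le\varepsilon$ for all $j,r$. Consider that stage.

The identity $U^r-\tilde U^r=\sum_{l<r}\tilde U^{r-1-l}U\Pi_XU^l$ gives $\|(U^r-\tilde U^r)u_j\|\le r\varepsilon$. Thus $\|\Pi_X\tilde U^ru_j\|\le(r+1)\varepsilon$. On the other hand, $\tilde UZ^lu_j=Z^{l+1}u_j+\tilde U\zeta_{j,l}$, so
$$
\tilde U^ru_j=Z^ru_j+\sum_{l<r}\tilde U^{r-l}\zeta_{j,l}.
$$
If $\Pi_X\xi_{j,r}=\Pi_XZ^ru_j$ is nonzero, take the inner product with its normalization. Goodness yields
$$
\|\Pi_X\xi_{j,r}\|\le(2r+1)\varepsilon\le3T\varepsilon .
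$$
Each of the at most $T$ terms in (C1) now has overlap at most $\varepsilon+3T\varepsilon$ with $f$. This proves (C2). $\square$

We also need a bound that does not involve the number of outcomes. For a vector $\chi$, put $\mu_v(\chi)=\max\{\langle\chi,P_A\chi\rangle:\operatorname{Tr}P_A\le v\}$. Hölder's inequality and $v\ge1$ give
$$
\mu_v(\chi)^q\le v^q\sum_xV_x\Big(\frac{\langle\chi,P_x\chi\rangle}{V_x}\Big)^q,\qquad\text{where }\sum_xV_x=d.\tag{C3}
$$

### 2. Proof of Theorem 1

Let every $u_j$ equal a purification $u$ of $\rho$, and drop the index $j$. We require that the run be good, and also that $\mu_v(\chi)\le\varepsilon^2$ for all its propagated vectors.

Take $q=\lceil\Lambda\rceil$. By (A1), (C3) and Markov's inequality, each required inequality fails with probability at most
$$
d\,(q^2T^2\eta v/\varepsilon^2)^q\le d\,\Lambda^{-(b-14)\Lambda}.
$$
For large $b$, they all hold, for all integers $v\le d$, with probability at least $1-\delta$.

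Take the stage given by Lemma 5. For $s<t$, put $h=\Pi_RZ^su$. Then
$$
U^tu=U^{t-s}h+\sum_{r=0}^sU^{t-r}\xi_r .
$$
Each term of the sum is within $3T\varepsilon$ of a propagated vector. Applying $P_A^{1/2}$ with $\operatorname{Tr}P_A\le v$ gives $m_{\boldsymbol P}(\rho_t,v)^{1/2}\le\|h\|+\varepsilon'$. By (C2) with $f=h$,
$$
m_{\boldsymbol\Pi}(\rho_s,Kv)\ge\|\Pi_RU^su\|^2\ge2\operatorname{Re}\langle h,U^su\rangle-\|h\|^2\ge\|h\|^2-2\varepsilon' .
$$
Hence $m_{\boldsymbol P}(\rho_t,v)\le m_{\boldsymbol\Pi}(\rho_s,Kv)+5\varepsilon'$. Since $\varepsilon'\log d\le1$, Lemma 3(a) completes the proof. $\square$

### 3. Proof of Theorem 2

Now $\mathcal K=\mathbb C$. For each integer $1\le v\le d$, let
$$
\mathcal S_v=\{P_A\psi:\operatorname{Tr}P_A\le v,\ \|\psi\|\le1\}.
$$

*A net for $\mathcal S_v$.* Let $g$ be a standard complex Gaussian vector. Since $P_A^2\le P_A$, we have $\sup_{u\in\mathcal S_v}|\langle g,u\rangle|^2\le\mu_v(g)$. The variable $\langle g,P_xg\rangle/V_x$ is a convex combination of mean-one exponential variables, so its $q$th moment is at most $q!$. Taking $q=\lceil\log d\rceil$ in (C3) gives $\mathbb E\mu_v(g)\le e\Lambda v$.

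Sudakov's inequality [22] states that a bounded set $\mathcal S$ contains an $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-2}(\mathbb E\sup_{u\in\mathcal S}|\langle g,u\rangle|)^2$. So $\mathcal S_v$ contains an $\varepsilon$-net $\mathcal N_v$ with $\log|\mathcal N_v|\le C\Lambda^{11}v$.

*The union bound.* Perform one run for each tuple $(u_0,\dots,u_T)$ from $\mathcal N_v$. There are at most $\exp(C\Lambda^{12}v)$ tuples. Use (A2) with
$$
q=\lfloor\varepsilon^2/(e^2T^2\eta)\rfloor\ge c\,\Lambda^{b-12}v .
$$
Each inequality in the definition of a good run then fails with probability at most $e^{-q}$. For large $b$, all runs for all $v$ are good with probability at least $1-\delta$. The rest of the proof is deterministic.

*The entropy inequality.* Fix a unit vector $\psi$, a schedule and $v$, and write $\psi_t=U^t\psi$. For $0\le j\le k$, let $A_j$ attain $m_{\boldsymbol P}(\psi_{t_j},v)$, and choose $u_j\in\mathcal N_v$ within $\varepsilon$ of $P_{A_j}\psi_{t_j}$. Complete the tuple arbitrarily and take the stage given by Lemma 5. Put
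$$
r_j=s_j-t_{j-1},\qquad h_j=\Pi_RZ^{r_j}u_{j-1},\qquad a_j=U^{-t_j}u_j,\qquad b_j=U^{-s_j}h_j .
$$

We check the hypothesis of Lemma 4 with $\gamma=2\varepsilon'$. For $f=b_j$,
$$
\langle b_j,a_{j-1}-b_j\rangle=\langle h_j,(U^{r_j}-Z^{r_j})u_{j-1}\rangle ,
$$
which is bounded by (C2). Every other $f$ to be considered equals $U^{-t}f'$, with $f'$ a test vector and $s_j<t\le T$. Since $Uh_j=Z^{r_j+1}u_{j-1}$,
$$
\langle f,a_{j-1}-b_j\rangle=\langle f',U^{t-t_{j-1}}u_{j-1}\rangle-\langle f',U^{t-s_j-1}Z^{r_j+1}u_{j-1}\rangle .
$$
By (C2), both terms are within $\varepsilon'$ of $\langle f',Z^{t-t_{j-1}}u_{j-1}\rangle$.

Finally, $P_{A_j}^2\le P_{A_j}$ and $h_j=\Pi_Rh_j$ give
$$
\Phi(a_j)\ge m_{\boldsymbol P}(\psi_{t_j},v)-4\varepsilon,\qquad\Phi(b_j)\le\|\Pi_R\psi_{s_j}\|^2\le m_{\boldsymbol\Pi}(\psi_{s_j},Kv).
$$
Lemma 4 therefore yields (B1) with $\theta=4(T+1)^2\varepsilon'+4(T+1)\varepsilon\le8/\Lambda$. Lemma 3(b) proves (3). $\square$

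## Appendix D: Local randomization (Proof of Theorem 3)

We use the multivariate Golden–Thompson inequality [23]. There is a fixed probability density $\beta$ on $\mathbb R$ such that any Hermitian matrices $X_1,\dots,X_n$ satisfy
$$
\log\operatorname{Tr}e^{X_1+\dots+X_n}\le\int\beta(\omega)\log\|e^{zX_1}\cdots e^{zX_n}\|_2^2\,d\omega,\qquad z=\tfrac12(1+i\omega).
$$

Fix a schedule. Write $\hat S(t)=U^{-t}\hat SU^t$ and $X=\sum_j[\hat S(s_j)-\hat S(t_j)]$. Define
$$
B_0=\sigma^{1/2},\qquad B_j=e^{-z\hat S}\,U^{t_j-s_j}\,e^{z\hat S}\,U^{s_j-t_{j-1}}B_{j-1}.
$$
For invertible $\sigma$, apply the Gibbs variational principle, then the inequality above with the terms in time order, and then Jensen's inequality. For every $\rho$, this gives
$$
\operatorname{Tr}[\rho X]-D(\rho\|\sigma)\le\log\operatorname{Tr}e^{X+\log\sigma}\le\log\int\beta(\omega)\|B_k\|_2^2\,d\omega.\tag{D1}
$$
The inequality between the outer terms extends to singular $\sigma$ by a limit. Its right-hand side does not depend on $\rho$.

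In $B_j$, write $U^{t_j-s_j}=U^{t_j-s_j-1}U_0W$, and replace this last $W$ by an independent copy $W'$, one subsystem at a time. The degree in each subsystem is at most $T$. By Lemma 1, the replacements cost at most $T^{2M}$ in mean square norm.

For any $Y\ge0$,
$$
\mathbb E_{W'}\big[W'e^{z\hat S}Ye^{\bar z\hat S}W'^\dagger\big]=\sum_y\operatorname{Tr}[\Pi_yY]\,\Pi_y\le(\operatorname{Tr}Y)\,\mathbb 1 .
$$
Take $Y=U^{s_j-t_{j-1}}B_{j-1}B_{j-1}^\dagger U^{t_{j-1}-s_j}$. Since $\operatorname{Tr}e^{-\hat S}=N$, we get
$$
\mathbb E\|B_j\|_2^2\le NT^{2M}\,\mathbb E\|B_{j-1}\|_2^2 .
$$
The integral in (D1) thus has mean at most $(NT^{2M})^k$.

By Markov's inequality, it exceeds $(2NT^{2M+2})^k/\delta$ with probability at most $\delta(2T^2)^{-k}$. There are at most $T^{2k}$ schedules with $k$ intervals, so the total failure probability is at most $\delta$. By (1), the sum of the drops is at most $\operatorname{Tr}[\rho X]+k\log N$. $\square$

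## Appendix E: Time-independent Hamiltonians (Proof of Theorem 4)

Put $\Gamma=\|H_0\|$, and let $\Pi_{\le w}$ be the sum of the $\Pi_y$ with $d_y\le w$. Fix $w\ge1$ and freeze the blocks of $W$ in these cells. Define
$$
H_1=H_0+\Pi_{\le w}WH_{\rm in}W^\dagger,\qquad Z(t)=\exp[-itH_1-t(\mathbb 1-\Pi_{\le w})].
$$
Thus $Z(t)$ is a contraction semigroup that absorbs in the large cells.

### 1. The mean propagator

**Lemma 6.** *Let $a=(N^2/w)^{1/16}$ and $t\ge0$. Averaging over the unfrozen blocks,*
$$
\|\mathbb E\,e^{-iHt}-Z(t)\|\le Ca(1+t)(1+\Gamma).\tag{E1}
$$
*Moreover, for $w'\ge w$,*
$$
\|(\mathbb 1-\Pi_{\le w'})Z(t)\Pi_{\le w}\|\le(1+t)(w/w')^{1/\ell},\tag{E2}
$$
*and the same bound holds for $Z(t)^\dagger$.*

*Proof.* For (E1), we may assume $a\le1/10$. Call a choice of spectra for the unfrozen blocks *regular* if each distribution function is uniformly within $a^7$ of the Lorentzian one. The given spectra are regular, since $d_y>w\ge a^{-16}$.

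*Step 1: all regular spectra give nearly the same mean.* In an unfrozen block of dimension $n$, order the eigenvalues as $e_1\le\dots\le e_n$. Put $p_i=(i-\frac12)/n$ and $F(p)=\tan\pi(p-\frac12)$. Regularity gives $e_i=F(p_i')$ with $|p_i'-p_i|\le a^7$.

Call $i$ *extreme* if $p_i\notin[a^3,1-a^3]$, and *central* if $|p_i-\frac12|\le a$. Let $e_i^\circ=0$ for these indices, and $e_i^\circ=F(p_i)$ otherwise. Since $F'\le Ca^{-6}$ on $[a^3/2,1-a^3/2]$, we have $|e_i-e_i^\circ|\le Ca$ for every index that is not extreme.

Let $H^\circ$ be obtained from $H$ by replacing each $e_i$ by $e_i^\circ$. Its distribution does not depend on the regular spectra we started from. Let $E$ project onto the randomly rotated extreme eigenvectors of all unfrozen blocks. Given $H^\circ$, these span in each block a uniformly random subspace of the span of the extreme and central eigenvectors. Its relative dimension is at most $Ca^2$. Hence $\mathbb E[E\mid H^\circ]\le Ca^2\,\mathbb 1$.

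For a fixed unit vector $g$, put $g_t=e^{-iH^\circ t}g$. Then $\mathbb E\|Eg_t\|\le Ca$ and $\mathbb E\|EH_0g_t\|\le Ca\Gamma$. Also,
$$
(i\partial_t-H)(\mathbb 1-E)g_t=[H_0,E]g_t-(H-H^\circ)(\mathbb 1-E)g_t ,
$$
and the right-hand side has mean norm at most $Ca(1+\Gamma)$. Duhamel's formula gives
$$
\mathbb E\|e^{-iHt}g-g_t\|\le Ca(1+t)(1+\Gamma).
$$

*Step 2: an exactly solvable choice.* We use the analyticity property of Lorentzian disorder [24]. Let $Y$ be a direct sum of independent Haar unitaries on the unfrozen cells. On those cells define $\mathsf C(Y)=-i(\mathbb 1+Y)(\mathbb 1-Y)^{-1}$, and extend it by zero.

For $|z|<1$, the operator $-i\mathsf C(zY)$ has nonpositive Hermitian part. So $z\mapsto\exp[-it(H_1+\mathsf C(zY))]$ is bounded and holomorphic in the disc, and it is continuous up to the circle except at finitely many points. Its value at zero is $Z(t)$. The mean value property and the invariance of $Y$ under a global phase give
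$$
\mathbb E\exp[-it(H_1+\mathsf C(Y))]=Z(t).
$$

Given their spectra, the blocks of $\mathsf C(Y)$ have independent Haar eigenbases. An eigenvalue $e^{i\vartheta}$ of $Y$ becomes $\cot(\vartheta/2)$, and this monotone map sends the uniform law to the Lorentzian law. By the Erdős–Turán inequality [25], the distance between the distribution functions in a block of dimension $n$ is at most
$$
C\Big(\frac1n+\sum_{j=1}^n\frac{|\operatorname{Tr}Y_y^j|}{jn}\Big).
$$
Since $\mathbb E|\operatorname{Tr}Y_y^j|^2=\min\{j,n\}$ [26], this has mean at most $Cn^{-1/2}$. The spectra are therefore regular except with probability $CNw^{-1/2}a^{-7}=Ca$. Together with Step 1, this proves (E1).

*Step 3: localization.* Put $Z_0(t)=e^{-itH_1-t}$. By assumption 2, $e^{\hat S/\ell}Z_0(t)e^{-\hat S/\ell}$ is a contraction. Hence
$$
\|(\mathbb 1-\Pi_{\le w'})Z_0(t)\Pi_{\le w}\|\le(w/w')^{1/\ell}.
$$
Now (E2) follows from $Z(t)=Z_0(t)+\int_0^tZ_0(t-r)\Pi_{\le w}Z(r)\,dr$. For the adjoint, replace $H_1$ by $-H_1$. $\square$

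### 2. Proof of Theorem 4

Put $L=N(1+\Gamma)\Lambda$ and $\varepsilon=L^{-5}$. By (1), it suffices to prove both claims with $\operatorname{Tr}[\rho_t\hat S]$ in place of the OE.

This function has derivative at most $\|[H_0,\hat S]\|\le\Gamma\log d\le L$ in modulus. We may therefore round all times down to multiples of $1/L$ and discard intervals that collapse, at a cost of at most two per interval. From now on $U=e^{-iH/L}$, and times count steps of $U$. There are at most $TL\le L^2$ steps.

Fix $v\in\{d_y\}$ and a unit vector $\phi$. With $b$ a large absolute constant, put $w=L^bv$, $K=L^{b+6\ell}$ and $Z=Z(1/L)$. Condition on the frozen blocks. Let $\mathcal T$ be the span of the images of $\phi$ and of $\operatorname{ran}\Pi_{\le v}$ under $Z^r$ and $(Z^\dagger)^r$, for $0\le r\le TL$. Its dimension is at most $CL^3v$. We claim that, with high probability,
$$
|\langle f,(U^r-Z^r)g\rangle|\le\varepsilon\|f\|\|g\|\qquad(f,g\in\mathcal T,\ 0\le r\le TL).\tag{E3}
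$$

For fixed unit vectors $f,g$, the mean of this inner product has modulus at most $CL^{1+(2-b)/16}$ by (E1). The identity
$$
e^{-iHt}=We^{-it(W^\dagger H_0W+H_{\rm in})}W^\dagger
$$
shows that the inner product is Lipschitz in the unfrozen blocks, with constant $2+2T\Gamma\le2L$.

We use the following concentration inequality [27]. On a product of unitary groups of dimensions at least $w$, a real function that is $\lambda$-Lipschitz in the Hilbert–Schmidt norm deviates from its mean by more than $x$ with probability at most $2e^{-cwx^2/\lambda^2}$. Apply it to the real and imaginary parts, with $f,g$ in a $\frac14$-net of the unit sphere of $\mathcal T$. For large $b$, (E3) fails with probability at most
$$
\exp(CL^3v-cL^{b-12}v)\le\frac\delta{Nd}.
$$
If no block is unfrozen, then $Z=U$ and (E3) is trivial. Thus, with probability at least $1-\delta$, (E3) holds for all $v\in\{d_y\}$ and all $\phi$ in a fixed orthonormal basis. For (ii), choose an eigenbasis of $\rho$.

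*Proof of (i).* For a unit vector $\psi$, put
$$
u_j=\Pi_{\le v}\psi_{t_j},\qquad h_j=Z^{s_j-t_{j-1}}u_{j-1},\qquad a_j=U^{-t_j}u_j,\qquad b_j=U^{-s_j}h_j .
$$
All $u_j$ and $h_j$ lie in $\mathcal T$. Let $f\in\mathcal T$ have norm at most one, and let $s_j\le t\le TL$. By (E3), both $\langle U^{-t}f,a_{j-1}\rangle$ and $\langle U^{-t}f,b_j\rangle$ are within $\varepsilon$ of $\langle f,Z^{t-t_{j-1}}u_{j-1}\rangle$. So Lemma 4 applies with $\gamma=2\varepsilon$.

Here $\Phi(a_j)=\|u_j\|^2$. By (E2), $\|(\mathbb 1-\Pi_{\le Kv})h_j\|\le\varepsilon$, so $\Phi(b_j)\le\|\Pi_{\le Kv}\psi_{s_j}\|^2+2\varepsilon$. Since $k\le L^2$, we obtain
$$
\sum_{j=0}^k\operatorname{Tr}[\rho_{t_j}\Pi_{\le v}]\le1+\sum_{j=1}^k\operatorname{Tr}[\rho_{s_j}\Pi_{\le Kv}]+\frac CL
$$
for pure states, and then for all states by linearity. It extends to every real $v\ge\min_yd_y$ by rounding $v$ down to a cell dimension. Now integrate as in Lemma 3(b), using
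$$
\int_{r_0}^\infty(\mathbb 1-\Pi_{\le e^r})\,dr=\hat S-r_0,\qquad r_0=\log\min_yd_y .
$$
The error per interval is at most $\log K+C$, which proves (i).

*Proof of (ii).* Let $f$ be a unit vector in $\operatorname{ran}\Pi_{\le v}$, and put $h=(Z^\dagger)^{t-s}f$. By (E3), both $\langle f,U^t\phi\rangle$ and $\langle h,U^s\phi\rangle$ are within $\varepsilon$ of $\langle f,Z^t\phi\rangle$. Applying (E2) to $h$ gives
$$
\|\Pi_{\le v}U^t\phi\|\le\|\Pi_{\le Kv}U^s\phi\|+3\varepsilon .
$$
Square this inequality, average it over the eigenvectors of $\rho$ with their weights, and integrate over $\log v$ as before. The result is $\operatorname{Tr}[\rho_t\hat S]\ge\operatorname{Tr}[\rho_s\hat S]-\log K-C$. $\square$
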